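# Persistent oscillations of cooperation when opinions and actions coevolve in social dilemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson, Zino, Cao and Ye coupled a Public Goods Game with opinion dynamics and conjectured that best-response play always converges to an equilibrium. We settle this conjecture for undirected networks of players without prejudice who revise one at a time, with bounded waiting times. It is false already for three players, and our main result measures how badly it can fail. For identical players with susceptibility $\phi$ and cooperation threshold $\theta<1$, the supremum, over networks, activation sequences and initial states, of the persistent swing in the share of cooperators is exactly
$$\frac{1+2\phi(1-\theta)}{2\theta+2\phi(1-\theta)}>\frac12 .$$
We also show that, on a connected network with at least three players, all trajectories converge for all choices of individual parameters if and only if every player has a self-loop. For a fixed network and fixed payoff weights, the conjecture is true for all but finitely many values of the public good multiplier, although there can be exponentially many exceptions.

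## I. Introduction

In a social dilemma, contributing to the common good is costly, but people may contribute anyway because they and their peers believe that they should. Davidson et al. [1] modelled this by coupling a Public Goods Game (PGG) with opinion dynamics. Equilibria describe the long-run level of cooperation in such a model only if the population settles down. This paper asks whether it does.

It is proved in [1] that everyone eventually defects when the cost of cooperating is high enough, and it is conjectured there that the dynamics always reach an equilibrium. The sequel [2] treats undirected networks with one active player at a time and finds regions of attraction for consensus and coexistence equilibria. It reports that simulations suggest convergence for all initial states, parameters and activation sequences, and leaves this open [2, Sec. 4.2]. We work in the setting of [2], since under simultaneous revision two players can simply exchange their states forever.

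There are good reasons to expect convergence. Symmetric threshold and neural networks have decreasing energy functions [3], [4], and so does this model. For the related model built on a coordination game, convergence is known under assumptions that include symmetry, homogeneity and self-loops [5], and for monotone trajectories driven by a committed minority [6]. On the other hand, Powell [7] showed that coordinate descent can cycle on a specially designed function, with a geometrically vanishing perturbation steering jumps of fixed size. His example is the closest precedent for our mechanism. We show that this mechanism occurs within the payoffs of [1], and determine how much of the population it can move.

Our contributions are the following.

1. For any fixed network and payoff weights, the conjecture holds outside a finite set of multipliers (Theorem 1). This set can be exponentially large (Proposition 1).
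2. On every connected network of at least three players in which some player has no self-loop, the conjecture fails for suitable parameters (Theorem 2). On suitable networks it also fails for identical players who take turns in a fixed order (Proposition 2).
3. For identical players, we find the exact worst-case size of the oscillations (Theorem 3). It is zero under the convergence condition of [1], and exceeds half of the population whenever that condition is violated.

The undirected counterexamples use tuned parameters and initial states, and Theorem 1 shows that some tuning is unavoidable. Section II recalls the model, Section III gives the results, and Section IV concludes.

## II. The Model

### A. Preliminaries

The players $\mathcal V=\{1,\dots,n\}$ interact through a nonnegative row-stochastic matrix $W$, and $|\mathcal E|$ denotes the number of its positive entries. Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector.

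Player $i$ has an action $x_i\in\{0,1\}$, where $1$ means cooperation, and an opinion $y_i\in[0,1]$. As in the results of [1], [2], there is no prejudice, and the payoff is
$$\alpha_i\Big(\frac rn\sum_j x_j-x_i\Big)-\frac{\beta_i}2\sum_j w_{ij}(y_i-y_j)^2-\frac{\lambda_i}2(x_i-y_i)^2 .$$
Here $r\in(1,n)$ is the public good multiplier, and a self-loop compares the player's new opinion with their previous one.

### B. Player Dynamics

Define the *susceptibility* and the *threshold* of player $i$ by
$$\phi_i=\frac{\beta_i}{\beta_i+\lambda_i},\qquad \theta_i=\frac12+\frac{\alpha_i(\beta_i+\lambda_i)}{\beta_i\lambda_i}\Big(1-\frac rn\Big),\tag{1}$$
and let $\Phi=\operatorname{diag}(\phi_i)$. At time $t$, one player $i=\sigma(t)$ *observes* the value $m=(Wy(t))_i$ and best-responds. By [1, Prop. 1], with ties resolved towards defection,
$$x_i(t+1)=\begin{cases}1&m>\theta_i,\\0&m\le\theta_i,\end{cases}\qquad y_i(t+1)=\phi_i m+(1-\phi_i)x_i(t+1).\tag{2}$$
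All other players keep their states. The following assumptions, taken from [2], hold throughout except in Remark 2.

**Assumption 1.** There is $T<\infty$ such that every player is active in every $T$ consecutive steps.

**Assumption 2.** The matrix $W$ is symmetric and irreducible. The weights $\alpha_i,\beta_i,\lambda_i$ lie in $(0,1)$ and sum to one.

The condition for global convergence to all-defection in [1, Thm. 2] is equivalent to $\theta_i\ge1$ for all $i$. Note also that
$$\theta_i-\frac12=\frac{\alpha_i}{1-\alpha_i}\cdot\frac{1-r/n}{\phi_i(1-\phi_i)} .$$
Hence, for any given $r$, every pair $\phi_i\in(0,1)$, $\theta_i>1/2$ arises from admissible weights.

For identical players we drop the subscripts and write
$$y^-=\phi\theta,\qquad y^+=\phi\theta+1-\phi,\qquad y^0=\tfrac12(y^-+y^+).$$
The first two are the opinions of an exactly indifferent defector and cooperator. If $\theta<1$, then $0<y^-<y^0<\theta<y^+<1$.

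## III. Main Results

We first identify a quantity that always converges. We then classify the networks on which the state can fail to converge, and finally find the size of the failure.

### A. Convergence

For $t\ge T$, let $\mu_i(t)$ be the value that player $i$ observed at their last revision before time $t$. Then $y(t)=\Phi\mu(t)+(I-\Phi)x(t)$, and $x_i(t)=1$ exactly when $\mu_i(t)>\theta_i$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *On every trajectory, $\mu(t)$ has a limit $\mu^*$. A player $i$ who switches action infinitely often has $w_{ii}=0$ and $\mu_i^*=\theta_i$.*
2. *Fix $W$ and all weights $\alpha_i,\beta_i,\lambda_i$. For all but at most $n2^{|\mathcal E|}$ values of $r$, every trajectory under every activation sequence converges to an equilibrium, that is, to a state fixed by every player's update.*

*Proof.* With $y=\Phi\mu+(I-\Phi)x$, consider the energy
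$$\Psi(x,\mu)=\sum_i\Big[\frac{\phi_i}2\mu_i^2+(1-\phi_i)\theta_ix_i\Big]-\frac12y^\top Wy,\tag{3}$$
which is of the type used in [3], [4]. Suppose that player $i$ revises and observes $m$. By symmetry of $W$, the term $\frac12y^\top Wy$ changes by $m\Delta y_i+\frac12w_{ii}(\Delta y_i)^2$. Substituting $\Delta\mu_i=m-\mu_i$ and $\Delta y_i=\phi_i\Delta\mu_i+(1-\phi_i)\Delta x_i$ gives
$$-\Delta\Psi=\frac{\phi_i}2(\Delta\mu_i)^2+(1-\phi_i)(m-\theta_i)\Delta x_i+\frac{w_{ii}}2(\Delta y_i)^2.\tag{4}$$
All three terms are nonnegative. As $\Psi$ is bounded, it converges, and $\mu(t+1)-\mu(t)\to0$.

For $t\ge2T$, let $t_i\in[t-T,t-1]$ be the time of the last revision of player $i$, and put
$$b_i(t)=\sum_jw_{ij}(1-\phi_j)x_j(t_i).$$
Then $\mu_i(t)=(W\Phi\mu(t_i))_i+b_i(t)$. Since $\mu(t)-\mu(t_i)\to0$, we obtain $(I-W\Phi)\mu(t)-b(t)\to0$, and therefore $b(t+1)-b(t)\to0$.

The vector $b(t)$ lies in a set of at most $2^{|\mathcal E|}$ elements that depends only on $W$ and $\Phi$. It is thus eventually equal to a constant $b$. Since $\|W\Phi\|_\infty<1$, the vector $\mu(t)$ converges to the unique solution of
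$$\mu^*=W\Phi\mu^*+b.\tag{5}$$

If player $i$ switches infinitely often, then $\mu_i(t)$ crosses $\theta_i$ infinitely often, so $\mu_i^*=\theta_i$. At a switch, $\Delta\mu_i$ and $\Delta x_i$ have the same sign, so $|\Delta y_i|\ge1-\phi_i$. Then (4) forces $w_{ii}=0$. This proves the first statement.

The at most $2^{|\mathcal E|}$ candidates for $\mu^*$ in (5) do not depend on $r$, while each $\theta_i$ is strictly decreasing in $r$. Outside at most $n2^{|\mathcal E|}$ values of $r$, we therefore have $\mu_i^*\ne\theta_i$ for every $i$ and every trajectory. The actions are then eventually constant, with $x_i^*=1$ exactly when $\mu_i^*>\theta_i$. The opinions converge to a vector $y^*$ with $Wy^*=\mu^*$, so $(x^*,y^*)$ is an equilibrium. ∎

The exceptional multipliers cannot be removed.

**Example 1.** Take a triangle with $w_{ij}=1/2$ for $i\ne j$, and let $r=2$. Give player 1 the weights $(\alpha_1,\beta_1,\lambda_1)=(6,14,7)/27$, and players 2 and 3 the weights $(1,4,4)/9$. Then
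$$\phi_1=\tfrac23,\quad\theta_1=\tfrac{13}{14},\qquad\phi_2=\phi_3=\tfrac12,\quad\theta_2=\theta_3=\tfrac23 .$$
Repeat the activations $2,1,3,1$, starting from $y(0)=(60,76,104)/105$. With $\epsilon_k=36^{-k}/35$, induction gives
$$y(4k)=\Big(\tfrac{13}{21}-\tfrac53\epsilon_k,\ \tfrac{94}{105}-6\epsilon_k,\ \tfrac{101}{105}+\epsilon_k\Big).$$
Indeed, the next four observations are
$$\tfrac{83}{105}-\tfrac13\epsilon_k,\qquad\tfrac{13}{14}+\tfrac5{12}\epsilon_k,\qquad\tfrac{97}{105}+\tfrac1{18}\epsilon_k,\qquad\tfrac{13}{14}-\tfrac5{72}\epsilon_k,$$
and (2) yields the formula for $y(4k+4)$. Players 2 and 3 always cooperate, while player 1 alternates forever. No tie ever occurs.

**Remark 1.** Replacing $r=2$ by $2+\delta$ changes only the thresholds, by $O(|\delta|)$. The alternation then lasts for at least $\log_{36}(1/|\delta|)-O(1)$ periods. Thus the settling time of the actions is unbounded even over the non-exceptional multipliers of one three-player network.

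### B. Classification of Networks

Our constructions share one principle. Fix a periodic activation sequence. A *neutral cycle* is a periodic sequence $(\bar x(t),\bar y(t))$ in $\{0,1\}^n\times(0,1)^n$ that obeys (2), except that either action may be chosen at a tie $m=\theta_i$. A *deviation* is a solution of the linear recursion
$$u_i(t+1)=\phi_i(Wu(t))_i\ \text{ for }i=\sigma(t),\qquad u_j(t+1)=u_j(t)\ \text{ for }j\ne\sigma(t).\tag{6}$$

**Lemma 1.** *Suppose that, at every tie of a neutral cycle, a deviation has $u_i(t+1)>0$ if the active player $i$ chooses cooperation, and $u_i(t+1)<0$ if they choose defection. Then $(\bar x(t),\bar y(t)+\epsilon u(t))$ is a trajectory of (2) for all small $\epsilon>0$.*

*Proof.* The opinion update holds by linearity. The norm $\|u(t)\|_\infty$ is nonincreasing and the cycle has finitely many states. For small $\epsilon$, all opinions therefore stay in $[0,1]$, and all strict comparisons with thresholds are preserved. The sign condition breaks each tie in the prescribed direction. ∎

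**Theorem 2.** *Fix a symmetric irreducible $W$ with $n\ge3$, and any $r\in(1,n)$. The state converges for all payoff weights, initial states and activation sequences satisfying Assumptions 1 and 2 if and only if $w_{ii}>0$ for all $i$.*

*Proof.* If all $w_{ii}>0$, Theorem 1 shows that $x(t)$ and $\mu(t)$ converge, and hence so does $y(t)$.

Conversely, let $w_{11}=0$. If player 1 had only one neighbour, their link would have weight one and the two would form a connected component. So player 1 has two neighbours, say 2 and 3. Repeat the activations
$$4,\dots,n,\ 2,\ 1,\ 3,\ 1 .$$
We make player 1 cooperate at the first revision of each period and defect at the second, while everyone else always cooperates.

*The deviation.* Set $\phi_1=3/4$ and, temporarily, $\phi_k=0$ for $k\ge4$. Write $A=w_{12}u_2$ and $B=w_{13}u_3$. The period map of (6) takes values in the plane on which $u_1=\phi_1(A+B)$ and $u_k=0$ for $k\ge4$. On this plane it acts by
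$$A'=\phi_2(p_1A+p_2B),\qquad B'=\phi_3(p_3A'+p_4B),$$
where
$$p_1=\phi_1w_{12}^2+w_{22},\qquad p_2=\phi_1w_{12}^2+w_{12}w_{23}/w_{13},$$
$$p_3=\phi_1w_{13}^2+w_{13}w_{23}/w_{12},\qquad p_4=\phi_1w_{13}^2+w_{33}$$
are positive. Choose $0<\zeta<\min\{1,p_1/p_2\}$. For small $\rho\in(0,\zeta)$, the values
$$\phi_2=\frac{\rho}{p_1-p_2\zeta},\qquad\phi_3=\frac{\rho\zeta}{p_4\zeta-p_3\rho}$$
lie in $(0,1/4]$ and make $(A,B)=(-1,\zeta)$ an eigenvector with eigenvalue $\rho$. The two revisions of player 1 give $u_1=\phi_1(\zeta-\rho)>0$ and $u_1=\phi_1\rho(\zeta-1)<0$.

A positive $2\times2$ matrix has distinct eigenvalues, and all remaining eigenvalues of the period map are zero. Hence $\rho$ is simple. A positive eigenvalue, with a real eigenvector satisfying both strict sign conditions, therefore persists when $\phi_4,\dots,\phi_n$ are given sufficiently small values in $(0,1/4]$. Each period multiplies this deviation by a positive number, so the signs are correct forever.

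*The neutral cycle.* Let $\bar\mu\ge0$ solve $\bar\mu=W\Phi\bar\mu+b$, where
$$b_3=\sum_jw_{3j}(1-\phi_j),\qquad b_k=\sum_{j\ne1}w_{kj}(1-\phi_j)\quad(k\ne3).$$
Set $\bar y(t)=\Phi\bar\mu+(I-\Phi)\bar x(t)$, with the prescribed actions $\bar x(t)$. Among the other players, only player 3 revises while player 1 cooperates. Since also $w_{11}=0$, every player $k$ observes $\bar\mu_k$ at every revision.

We have $\mathbf 1-\bar\mu=(I-W\Phi)^{-1}\big(W(I-\Phi)\mathbf 1-b\big)$. The inverse is entrywise positive by irreducibility, and the last vector is nonnegative with a positive second entry. Thus $\bar\mu_k<1$ for all $k$.

Moreover, $\bar y_k\ge3/4$ for $k\ne1$, which gives $\bar\mu_1\ge3/4$ and $\bar y_1\ge9/16$. Hence $\bar\mu_k>1/2$ for all $k$. We may therefore choose $\theta_1=\bar\mu_1$ and $\theta_k\in(1/2,\bar\mu_k)$ for $k\ne1$. This gives a neutral cycle, and Lemma 1 applies. ∎

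Failure does not require heterogeneous players. The next two results are proved in the Appendix. The first shows that the bound in Theorem 1 must be exponential, even when $|\mathcal E|=3(n-1)$.

**Proposition 1.** *For $n\ge3$ identical players with any weights $\alpha,\beta,\lambda$, there is a star network with self-loops at its leaves that has a non-convergent trajectory for every $r$ such that $\theta<1$ and $(2^{n-1}-1)\theta$ is an integer. For $\alpha=\beta=\lambda=1/3$, there are $2^{n-2}-1$ such values of $r$.*

The second covers the repeated permutations used in the simulations of [2, Sec. 3.4], which have the smallest possible window $T=n$.

**Proposition 2.** *Fix common weights $\alpha,\beta,\lambda$ and a ratio $r/n$ with $\theta<1$. There are a connected undirected network and an initial state such that, when the players take turns in a suitable fixed order, four players switch action at every revision.*

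### C. Size of the Oscillations

So far only a few players oscillate, and one might hope that the aggregate level of cooperation nearly converges in a large population. Define the *swing* of a trajectory as
$$\limsup_{t\to\infty}\frac1n\sum_ix_i(t)-\liminf_{t\to\infty}\frac1n\sum_ix_i(t).$$

**Theorem 3.** *Consider identical players under Assumptions 1 and 2. Fix $\alpha,\beta,\lambda$ and the ratio $r/n$ so that $\theta<1$, and let*
$$S=\frac{1+2\phi(1-\theta)}{2\theta+2\phi(1-\theta)} .$$

1. *Every trajectory on every network has swing at most $S$.*
2. *For every $\delta>0$, there are a population size, a network, a periodic activation sequence and an initial state with swing greater than $S-\delta$.*

*Proof of 1.* Put $\tau=1-\theta$. Let $x$ and $x'$ be action profiles that both occur infinitely often, and let $d=x'-x$. Partition the players into the sets $U$, $L$ and $R$ on which $d$ equals $1$, $-1$ and $0$, respectively. We must show that $D=|U|-|L|$ is at most $Sn$.

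Since the energy and $\mu(t)$ converge, $\Psi(x,\mu^*)=\Psi(x',\mu^*)$. By (3), this reads
$$\theta D=d^\top W\Big[\phi\mu^*+(1-\phi)\frac{x+x'}2\Big].$$
Writing $\mu^*=\theta\mathbf 1+(1-\phi)f$ and $e=x+x'-\mathbf 1$, we obtain
$$\Big(\theta-\frac12\Big)D=\frac12(Wd)^\top e+\phi\sum_{i\in U}(Wf)_i-\phi\sum_{i\in L}(Wf)_i.\tag{7}$$
The vector $e$ vanishes on $U\cup L$, and so does $f$ by Theorem 1. In (5) we have $b\le(1-\phi)\mathbf 1$, which gives
$$f\le\phi Wf+\tau\mathbf 1.\tag{8}$$

We bound the three terms in (7). The first is at most $|R|/2$, because the entries of $Wd$ and $e$ lie in $[-1,1]$. For $i\in L$, (8) gives $-\phi(Wf)_i\le\tau$, so the third term, with its sign, is at most $\tau|L|$.

For the second, let $P=\{k:f_k>0\}\subseteq R$ and $g_k=\sum_{i\in U}w_{ik}$. Since $W$ is doubly stochastic, $\sum_{i\in P}w_{ik}\le1-g_k$. Summing (8) over $P$ and discarding nonpositive terms on the right gives
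$$\sum_{k\in P}f_k\le\phi\sum_{k\in P}(1-g_k)f_k+\tau|P|\le\sum_{k\in P}(1-g_k)f_k+\tau|R|.$$
Therefore $\sum_{i\in U}(Wf)_i=\sum_kg_kf_k\le\sum_{k\in P}g_kf_k\le\tau|R|$.

Finally, $n-D=|R|+2|L|$ and $\tau<1$, so
$$\Big(\theta-\frac12\Big)D\le\Big(\frac12+\phi\tau\Big)|R|+\tau|L|\le\Big(\frac12+\phi\tau\Big)(n-D).$$
Rearranging gives $D\le Sn$. ∎

*Proof of 2.* We construct an arc of cooperators that travels around a ring, alternately growing and shrinking.

*The network.* Fix $N\ge4$. For $g\in(0,1]$, define $a\in(y^+,1)$ and $c\in(0,1)$ by
$$a=\phi\big(gy^++(1-g)a\big)+1-\phi,\qquad(1-c)y^0+ca=\theta.\tag{9}$$
At $g=1$ we have $a-y^0=(1-\phi)(\frac12+\phi\tau)$. Since $\theta-y^0=(1-\phi)(\theta-\frac12)$, it follows that
$$c=\frac{\theta-1/2}{1/2+\phi\tau}\quad\text{and}\quad\frac1{1+c}=S\qquad\text{at }g=1.\tag{10}$$
The ratio $c/g$ is a rational function of $g$ with a pole at zero, so it is not constant. It therefore takes rational values at points $g$ arbitrarily close to $1$. For such a $g$, write $c/g=K/M$, with positive integers $K,M$ large enough that $r>1$ when $n=N(M+K)$.

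Take ring groups $B_i$ of size $M$ and supporter groups $A_i$ of size $K$, with indices modulo $N$. The nonzero weights are:

- $(1-c)/(2M)$ between each member of $B_i$ and each member of $B_{i+1}$;
- $g/M=c/K$ between each member of $B_i$ and each member of $A_i$;
- a self-loop $1-g$ at each supporter.

This matrix is symmetric, stochastic and irreducible. Distinct members of a group are not linked. Activating them one after another, which we call activating the group, thus has the same effect as activating them together.

*The neutral cycle.* A state is described by integers $j\le k$ with $\ell=k-j+1\le N-1$. The groups $B_j,\dots,B_k$ cooperate with opinion $y^+$, the other ring groups defect with opinion $y^-$, and all supporters cooperate with opinion $a$. There are two moves.

- *Advance*, allowed if $\ell\le N-2$: activate $B_{k+1}$, which chooses cooperation, then activate $A_{k+1}$, and increase $k$ by one.
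- *Retreat*, allowed if $\ell\ge2$: activate $B_j$, which chooses defection, and increase $j$ by one.

In both moves the active ring group has one cooperating and one defecting neighbour on the ring, so it observes exactly $\theta$ by (9). An active supporter observes $gy^++(1-g)a>\theta$ and keeps the opinion $a$.

Start from $j=k=0$, and repeatedly perform $N-2$ advances followed by $N-2$ retreats. The resulting sequence is periodic and activates everyone. It defines a neutral cycle in which $\ell$ moves between $1$ and $N-1$, with swing
$$\frac{(N-2)M}{N(M+K)}=\frac{N-2}N\cdot\frac1{1+c/g}.\tag{11}$$

*The deviation.* We seek $\rho,\zeta,v>0$ such that, in the state $(j,k)$,
$$u=\begin{cases}\phi\rho^i&\text{on }B_i,\quad j\le i\le k,\\-\phi\zeta\rho^i&\text{on }B_i,\quad k-N<i<j,\\v\rho^i&\text{on }A_i,\quad k-N<i\le k.\end{cases}$$
Such a deviation has the signs required by Lemma 1. Put $q=\phi(1-c)/2$. The activations of $B_{k+1}$, $A_{k+1}$ and $B_j$ preserve this form under (6) provided that, respectively,
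$$1=q\rho^{-1}-q\zeta\rho^{1-N}+cv\rho^{-N},$$
$$v=\phi^2g+\phi(1-g)v\rho^{-N},$$
$$-\zeta=-q\zeta\rho^{-1}+q\rho+cv .$$
The last two equations give
$$v=\frac{\phi^2g}{1-\phi(1-g)\rho^{-N}},\qquad\zeta=\frac{\rho(q\rho+cv)}{q-\rho},$$
and the first becomes
$$H(\rho,g):=q\rho\zeta-cv-\rho^{N-1}(q-\rho)=0 .$$

At $g=1$ we have $v=\phi^2$, and $\zeta>0$ for $0<\rho<q$. Moreover, $H\to-c\phi^2<0$ as $\rho\downarrow0$, and $H\to+\infty$ as $\rho\uparrow q$. Choose $0<\rho_1<\rho_2<q$ with $H(\rho_1,1)<0<H(\rho_2,1)$.

For $g$ close enough to $1$, these two signs persist, and $v$ and $\zeta$ remain positive and continuous on $[\rho_1,\rho_2]$. So $H(\cdot,g)$ has a root in this interval, and Lemma 1 yields a trajectory with swing (11). By (10), taking first $N$ large and then $g$ close to $1$ makes this swing exceed $S-\delta$. ∎

When $\theta\ge1$, every trajectory has swing zero by [1, Thm. 2]. As soon as $\theta<1$, the worst case exceeds $1/2$. For identical players, the condition of [1] is therefore necessary even for approximate convergence of the level of cooperation on all networks.

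Making the public good more rewarding enlarges the possible oscillations, and $S\to1$ as $r/n\to1$. For instance, $\alpha=\beta=\lambda=1/3$ and $r/n=7/8$ give $S=5/7$.

**Remark 2.** An arbitrarily small asymmetry makes these waves robust. For small $\eta>0$, replace $y^\pm$ by $y^\pm\pm\phi\eta$, and recompute $a$ and $c$ from (9). Leave the supporters' rows unchanged. Let each member of $B_i$ place total weight $c$ on $A_i$, and total weights
$$\frac{1-c}2\pm\frac{\eta}{1-\phi+2\phi\eta}\quad\text{on }B_{i\mp1}.$$
Advancing groups now observe $\theta+\eta$ and retreating groups observe $\theta-\eta$, so the cycle is a periodic trajectory without ties. Since (6) is nonexpansive and $r$ enters only the threshold, its action sequence is unchanged on an open set of initial opinions and multipliers. The weights tend to the symmetric ones as $\eta\to0$.

## IV. Conclusion

For asynchronous play without prejudice on undirected networks, the convergence conjecture of [1], [2] is true outside finitely many multipliers and false in general. This is consistent with the simulations that suggested it. On connected networks with at least three players, self-loops at all players are exactly what is needed for the state to converge for all parameters. For identical players with $\theta<1$, the worst-case persistent swing in cooperation is exactly $S$. The worst-case swing when players take turns in a fixed order remains open, as does the effect of prejudice on $S$.

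## Appendix

*Proof of Proposition 1.* Link a hub without a self-loop to leaves $k=1,\dots,n-1$ with weights $w_k$, and give leaf $k$ the self-loop $1-w_k$. The function
$$h(w)=\frac{w(1+\phi w)}{1-\phi+\phi w}$$
is an increasing bijection of $[0,\infty)$. We can therefore choose positive $w_k$, summing to one, with $h(w_k)$ proportional to $2^{k-1}$. These weights do not depend on $r$.

Given an $r$ as in the statement, write $(2^{n-1}-1)\theta=\sum_ks_k2^{k-1}$ with $s_k\in\{0,1\}$. Both digits occur, because $0<\theta<1$. In each period, activate every leaf with $s_k=0$ a total of $p$ times, then the hub, then every leaf with $s_k=1$ a total of $p$ times, and then the hub again. Prescribe that the hub first cooperates and then defects, with opinions $y^+$ and $y^-$, and that leaf $k$ always plays $s_k$.

Leaf $k$ always sees the hub at $\phi\theta+(1-\phi)s_k$. Its stationary opinion $a_k\in(0,1)$ satisfies
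$$w_k(a_k-\theta)=(1-\phi)h(w_k)(s_k-\theta).$$
Summing over $k$ shows that the hub observes $\theta$. Both opinions seen by leaf $k$ lie strictly on the same side of $\theta$ as $s_k$. So this is a neutral cycle.

Let $A$ and $B$ be the sums of $w_ku_k$ over the leaves with $s_k=0$ and $s_k=1$, respectively. As $p\to\infty$, the revisions of leaf $k$ set $u_k$ to $\phi w_k/(1-\phi+\phi w_k)$ times the hub's deviation. The limiting period map takes values in a plane with coordinates $(A,B)$, on which it acts by
$$A'=\kappa(A+B),\qquad B'=\kappa'(A'+B),$$
for constants $\kappa,\kappa'>0$.

With $\rho=\kappa(1-\zeta)$, the expression $\kappa'(\zeta-\rho)-\rho\zeta$ is negative at $\zeta=0$ and positive at $\zeta=1$. At a root $\zeta\in(0,1)$, the vector $(-1,\zeta)$ is an eigenvector with eigenvalue $\rho\in(0,\zeta)$. The hub's two deviations are $\phi(\zeta-\rho)>0$ and $\phi\rho(\zeta-1)<0$. As in Theorem 2, the eigenvalue is simple, so these properties persist for large finite $p$. Lemma 1 applies.

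For $\alpha=\beta=\lambda=1/3$, the threshold $\theta=\frac12+2(1-r/n)$ takes each value in $(1/2,1)$ for exactly one $r\in(1,n)$. That interval contains $2^{n-2}-1$ multiples of $1/(2^{n-1}-1)$. ∎

*Proof of Proposition 2.* Take four hubs, indexed modulo $4$, and groups $G_i^s$ of $K$ players for each index $i$ and each $s\in\{0,1\}$. For $\omega\in[0,1]$, put $g_1=\omega/K$ and $g_0=(1-\omega)/K$. Each member of $G_i^s$ has links of weight $g_s/2$ to hubs $i$ and $i+1$, and a self-loop $1-g_s$. The matrix is symmetric and stochastic. Define $a_s$ by
$$a_s=\phi\big(g_sy^0+(1-g_s)a_s\big)+(1-\phi)s .$$
As $K\to\infty$, both $a_s$ and $g_sy^0+(1-g_s)a_s$ tend to $s$, uniformly in $\omega$. Fix $K\ge2$ so large that $r>1$ and that both quantities always lie strictly on the same side of $\theta$ as $s$. By continuity, some $\omega\in(0,1)$ gives $\omega a_1+(1-\omega)a_0=\theta$. For this $\omega$, the network is connected and $a_s\in(0,1)$.

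In stage $k=0,1,\dots$, activate hubs $k$ and $k+2$, and then the groups with indices $k$ and $k+2$. Use one fixed order for the even stages and one for the odd stages. Two consecutive stages activate every player exactly once.

Prescribe that in stage $k$, hub $k$ cooperates with opinion $y^+$ and hub $k+2$ defects with opinion $y^-$. Members of $G_i^s$ always play $s$ with opinion $a_s$. Every active hub observes $\theta$, and every active group member sees one hub at $y^+$ and one at $y^-$. This is a neutral cycle.

We seek a deviation in which stage $k$ assigns $\phi\rho^k$ to hub $k$ and $-v_s\rho^k$ to $G_k^s$, and the opposite values to hub $k+2$ and $G_{k+2}^s$. The initial values are given by the same formulas for $k=-2,-1$. Recursion (6) holds if
$$\rho^2=\frac K2(1-\rho)\sum_sg_sv_s,\qquad v_s=\frac{\phi^2g_s\rho(1-\rho)}{2\big(\rho^2+\phi(1-g_s)\big)} .$$
For $\rho>0$, these equations reduce to
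$$\rho=\frac{K\phi^2}4(1-\rho)^2\sum_s\frac{g_s^2}{\rho^2+\phi(1-g_s)} .$$
The right side is positive at $\rho=0$ and zero at $\rho=1$, so there is a solution in $(0,1)$. Lemma 1 gives a trajectory on which each hub switches at every revision. ∎
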